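# HOW MUCH CAN SUPERVISION IMPROVE CONTRASTIVE COMPONENT SELECTION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive principal component regression (C-PCR) selects components from responses and positive pairs together. Its natural competitor selects a wider space from the pairs alone and regresses afterwards. We ask how far C-PCR can improve on this competitor in excess risk. When selection and fitting share one metric, the answer is governed by $G_\Psi=1+\operatorname{tr}\Psi/\lambda_{\min}(\Psi)$, where $\Psi$ is the covariance of the Gaussian response noise given the pair. For $L$ responses with isotropic noise, $G_\Psi=L+1$. For fixed features with a pair eigengap and equal ridge penalties, C-PCR improves the excess ridge loss of the best pair-only width by at most $G_\Psi$, up to a remainder linear in the number of components and logarithmic in dimension. For Gaussian pairs with general covariance, no ridge, and $p/n\le\gamma_0<1$, the same holds for expected test risk up to a further constant. Examples with $p/n\to0$ approach $G_\Psi$ for every $\Psi$, against any response-free list of subexponentially many subspaces followed by ridge compression. Unequal ridges remove the ceiling: in an anisotropic example with one response and $n\gg p^3$, C-PCR gains a factor of order $p$.

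## 1 INTRODUCTION

Regression on components chosen without the response can miss a predictive direction that ranks low in the chosen ordering (Jolliffe, 1982). When each unit is measured twice, PCA++ orders directions by the agreement between the two measurements (Wu et al., 2025), and the same problem arises. One remedy is to keep more directions and let the regression sort them out, which gives wider PCA++-PCR. Another is to put the responses into the selection criterion, as in the C-PCR method of Anonymous (2026).

Anonymous (2026) observe that, in their single-predictor model, the two remedies agree in the population once the pair-only space is wide enough. Any difference is then due to estimation. Their two-response simulation favors C-PCR by 6–7% in relative mean squared error, but their theory does not compare the two procedures in finite samples. This leaves open whether a better example could make the advantage large, and what would limit it.

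**Contributions.** Structurally, we show that C-PCR with equal ridges acts as a monotone matrix-valued filter on all but the leading pair coordinates (Lemma 3.1). Theoretically, we deduce that its gain is at most $G_\Psi$ for fixed features, up to a remainder (Theorem 4.1). We then obtain an $O(G_\Psi)$ bound for the test risk of unpenalized fits in Gaussian paired models with $p/n$ bounded below one (Theorem 4.2). Both bounds allow the pair weight to be chosen after seeing the data and the truth. By example, we show that $G_\Psi$ is the best possible factor for every $\Psi$ (Theorem 5.1), and that no dimension-free factor holds for unequal ridges (Theorem 5.2).

### 1.1 Related work

The closest results compare principal component regression (PCR) with linear shrinkage. Dhillon et al. (2013) prove that PCR has at most four times the fixed-design risk of ridge regression. Kim et al. (2026) prove that optimally tuned PCR is within a constant factor of every monotone spectral filter. Our coordinatewise comparison follows the idea of Dhillon et al. Neither result covers C-PCR, whose filter is built from the responses and whose ordering comes from pair alignment. Moreover, with several responses no universal constant exists.

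Describing supervised components by shrinkage factors goes back at least to Frank & Friedman (1993). Kakade & Foster (2007) shrink according to cross-view correlations, and Breiman & Friedman (1997) gain accuracy by combining responses. Our first example uses both effects, together with the complementary-signal design of Anonymous (2026). Principal covariates regression (PCovR) has an additive criterion of the same form (de Jong & Kiers, 1992), whose weight is studied by Vervloet et al. (2013). Our fixed-feature bound applies to it as well.

**Notation.** We write $\|B\|_A^2=\operatorname{tr}(B^{\mathrm T}AB)$, $e_s$ for a coordinate vector, and $P_S$ for the Euclidean projector onto $S$. The positive constants $c,C$ may change from line to line.

## 2 Problem setup

**A Gaussian paired model.** We observe $n$ independent copies of $(x,x^+,y)\in\mathbb R^p\times\mathbb R^p\times\mathbb R^L$, stacked by row in $X,X^+,Y$, where

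$$x=\Lambda w+\epsilon,\qquad x^+=\Lambda w+\epsilon^+,\qquad y=\Theta^{*\mathrm T}w+\xi .$$

**Assumption 2.1 (Gaussian pairs)** The vectors $w,\epsilon,\epsilon^+,\xi$ are independent, centered and Gaussian. The factor $w$ has identity covariance and any dimension. The view noises have a common positive definite covariance, and $\Psi=\operatorname{Cov}(y\mid x,x^+)$ is positive definite.

This includes the Gaussian case of the paired-factor model of Anonymous (2026) and their complementary-signal simulation. Put $\psi=\lambda_{\min}(\Psi)$ and

$$G_\Psi=1+\operatorname{tr}\Psi/\psi .$$

**Moments.** Let $\Sigma_{\rm tot}=\mathbb E[xx^{\mathrm T}]$, $\Sigma_{\rm ct}=\mathbb E[xx^{+\mathrm T}]$ and $\Omega=\operatorname{Cov}(y)$. With $\bar X=(X+X^+)/2$ and $D=(X-X^+)/2$, the sample moments are

$$\widehat\Sigma_{\rm tot}=\frac{\bar X^{\mathrm T}\bar X+D^{\mathrm T}D}{n},\qquad \widehat\Sigma_{\rm ct}=\frac{\bar X^{\mathrm T}\bar X-D^{\mathrm T}D}{n},\qquad \widehat B_{\rm reg}=\frac{\bar X^{\mathrm T}Y}{n}.$$

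We write $\widehat\Sigma_\tau=\widehat\Sigma_{\rm tot}+\tau I_p$, and allow $\tau=0$ when this matrix is invertible.

**Prediction targets.** The excess test risk of the single-view predictor $B^{\mathrm T}x$ is

$$\mathcal E(B)=\|B-B^*\|^2_{\Sigma_{\rm tot}},\qquad B^*=\Sigma_{\rm tot}^{-1}\mathbb E[xy^{\mathrm T}].$$

Its fixed-feature counterpart is

$$\widehat{\mathcal E}_\tau(B)=\|B-B_\tau\|^2_{\widehat\Sigma_\tau},\qquad B_\tau=\widehat\Sigma_\tau^{-1}\mathbb E[\widehat B_{\rm reg}\mid X,X^+].$$

This is the excess of the pooled squared loss with ridge penalty $\tau$, averaged over fresh responses at the observed pairs.

## 3 Joint selection as a monotone filter

### 3.1 The procedures

(i) *Joint selection.* C-PCR with $q$ components, pair weight $\lambda$ and ridges $\tau,\rho$ computes

$$\widehat U\in\arg\max_{U^{\mathrm T}\widehat\Sigma_\tau U=I_q}\operatorname{tr}\{U^{\mathrm T}(\widehat B_{\rm reg}\widehat B_{\rm reg}^{\mathrm T}+\lambda\widehat\Sigma_{\rm ct})U\},\qquad \widehat B=\widehat U(\widehat U^{\mathrm T}\widehat\Sigma_\rho\widehat U)^{-1}\widehat U^{\mathrm T}\widehat B_{\rm reg}.$$

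The value $\lambda=\infty$ means selection by $\widehat\Sigma_{\rm ct}$ alone. Let $\mathcal C_{q,\tau}$ contain all nonnegative multiples of these fits with $\rho=\tau$, at most $q$ components, and any $\lambda\in[0,\infty]$. For $q=1$, this family covers every $\rho$. For $\tau=0$, it also covers C-PCR with any two ridges applied to empirically whitened features.

(ii) *Pair-only selection.* Using only the features, choose $V$ with

$$V^{\mathrm T}\widehat\Sigma_\tau V=I_p,\qquad V^{\mathrm T}\widehat\Sigma_{\rm ct}V=\operatorname{diag}(\eta_1,\ldots,\eta_p),\qquad \eta_1\ge\cdots\ge\eta_p .$$

The *pair coordinates* of $B$ are the rows of $V^{-1}B$, viewed as vectors in $\mathbb R^L$. Their squared norms sum to $\|B\|^2_{\widehat\Sigma_\tau}$. Let $\widehat b_j$ be the pair coordinates of $\widehat\Sigma_\tau^{-1}\widehat B_{\rm reg}$. The PCA++-PCR fit $\widehat B_r^{\rm pair}$ of width $r$ keeps $\widehat b_1,\ldots,\widehat b_r$ and sets the others to zero.

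(iii) *General two-stage fits.* For a subspace $S$ with orthonormal basis $W$ and a compression ridge $\kappa\in[0,\infty]$, put

$$\widetilde U=(1+\kappa)W(W^{\mathrm T}\widehat\Sigma_\kappa W)^{-1}W^{\mathrm T}\widehat B_{\rm reg},$$

taking the limit at $\kappa=\infty$. A *two-stage fit on $S$* is any matrix $\widetilde UM$ with $M\in\mathbb R^{L\times L}$. This covers ridge regression, reduced-rank ridge regression and any subsequent refit. Wider PCA++-PCR takes $S$ to be the span of the leading columns of $V$.

### 3.2 Why a narrow fit pays for a wide space

**Lemma 3.1 (Monotone matrix filter)** Suppose $1\le q<p$ and $\eta_q>\eta_{q+1}$. For each $B\in\mathcal C_{q,\tau}$ there are $a_i\in\mathbb R^L$ and $\nu_i\ge0$ such that, for $j>q$, the $j$th pair coordinate of $B$ is $F_j\widehat b_j$, where

$$F_j=\sum_{i=1}^q\frac{a_ia_i^{\mathrm T}}{1+\nu_i(\eta_{q+1}-\eta_j)}.\tag{1}$$

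In particular, $F_{q+1}\succeq\cdots\succeq F_p\succeq0$.

Thus, to give weight to a weakly shared direction, C-PCR must give at least as much weight to every more reproducible direction beyond the first $q$. It admits their estimation noise even when it retains a single component.

The lemma also suggests the factor $G_\Psi$. Pair-only selection pays noise $\operatorname{tr}\Psi$ to keep a coordinate, or loses its whole signal by dropping it. C-PCR can keep a fraction $f$ of the least noisy response combination, paying $f^2\psi$ and losing $(1-f)^2$ of the signal. When the signal equals $\operatorname{tr}\Psi$, the best $f$ gives total cost $\operatorname{tr}\Psi/G_\Psi$. The next two sections show that this is the extreme case.

## 4 Lower bounds for the risk of joint selection

For $t>0$, define

$$\Delta_t=\|\Psi\|_{\rm op}\{qL\log(2pL)+t\}/n .$$

**Theorem 4.1 (Fixed features)** Fix any $X,X^+$, $\tau\ge0$ and $1\le q<p$ with $\widehat\Sigma_\tau\succ0$ and $\eta_q>\eta_{q+1}$. Let the rows of $Y$ be independent Gaussian vectors with arbitrary means and covariance $\Psi\succ0$. With probability at least $1-2e^{-t}$,

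$$\inf_{B\in\mathcal C_{q,\tau}}\widehat{\mathcal E}_\tau(B)^{1/2}\ \ge\ \Big\{\frac1{G_\Psi}\min_{0\le r\le p}\widehat{\mathcal E}_\tau(\widehat B_r^{\rm pair})\Big\}^{1/2}-C\Delta_t^{1/2},$$

where $C$ is an absolute constant.

The theorem needs no relation between $p$ and $n$ and no linear model for the means. The remainder pays for the $q$ leading coordinates and for the dependence of the filter on the responses. For fixed $q$ and $L$, it matters only at losses of order $(\log p)/n$.

The proof uses only that $\widehat\Sigma_{\rm ct}$ is a symmetric matrix computed from the features. Replacing it by $\widehat\Sigma_{\rm tot}^2$ at $\tau=0$ gives the same bound for PCovR against ordinary PCR.

Test risk brings an additional difficulty. The conditional mean of $y$ uses both views, whereas the predictor uses one, so $B_0\ne B^*$ in general. The error $B_0-B^*$ comes from the same sample moments that define $V$. We must show that it neither accumulates in the leading pair coordinates nor helps C-PCR to cancel its bias.

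**Theorem 4.2 (Test risk)** Under Assumption 2.1, let $\tau=0$ and $1\le q<p\le\gamma_0n$ with $\gamma_0<1$. Then

$$\mathbb E\inf_{B\in\mathcal C_{q,0}}\mathcal E(B)\ \ge\ \frac{c}{G_\Psi}\,\mathbb E\min_{0\le r\le p}\mathcal E(\widehat B_r^{\rm pair})-C\|\Omega\|_{\rm op}\frac{qL\log(nL)}{n},$$

where $c,C>0$ depend only on $\gamma_0$.

Both procedures use the same $n$ pairs. The theorem places no restriction on the number of shared factors, their population eigengaps, or the conditioning of the background.

## 5 Examples

### 5.1 Complementary signals attain the factor

**Theorem 5.1 (Sharpness against response-free selection)** Fix $L\ge1$, $\Psi\succ0$, $\tau\ge0$ and $\delta>0$. Let $p\to\infty$ with $p/n\to0$, and put $R_n=3p\operatorname{tr}\Psi/(4n)$. Consider any rule that lists $e^{o(p)}$ subspaces using only the features and their distribution.

There are models satisfying Assumption 2.1, with this $\Psi$ and $\Sigma_{\rm tot}=I_p$, and deterministic pair weights, such that C-PCR with $q=L$ and $\rho=0$ satisfies, with probability tending to one,

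$$\mathcal E(\widehat B)\le(1+\delta)\frac{R_n}{G_\Psi},\qquad \inf_B\mathcal E(B)\ge(1-\delta)R_n .$$

The infimum is over all two-stage fits on listed subspaces. Both bounds also hold for $\widehat{\mathcal E}_0$. If $\Psi=\sigma^2I_L$, the second bound also holds when each response is fitted alone, with its own listed subspace and ridge.

Taking $\tau=0$ and $t=\log p$ gives $\Delta_t=o(R_n)$, so $G_\Psi$ cannot be reduced in Theorem 4.1 for any $\Psi$. With isotropic noise, the largest gain is therefore $L+1$. Two responses with equal noise variances and noise correlation $\varrho$ give $1+2/(1-|\varrho|)$, which can be arbitrarily large. Unlimited unlabeled pairs would not help the competitor, since its rule may already know the feature distribution.

### 5.2 Unequal ridges remove the ceiling

**Theorem 5.2 (A gain of order $p$)** Let $p\to\infty$ with $n/p^3\to\infty$. There are models satisfying Assumption 2.1 with $L=1$ and $\Psi=1$ in which C-PCR with $q=2$, $\tau=p^2$, $\rho=0$ and $\lambda=3p^2/(4n)$ has $\mathcal E(\widehat B)=O_{\Pr}(1/n)$, whereas

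$$\inf_B\mathcal E(B)\ge\{3/8-o_{\Pr}(1)\}\,p/n .$$

The infimum is over all wider PCA++-PCR fits, with any width, any selection and compression ridges in $[0,\infty]$, and any refit.

In this example one predictive direction is the most reproducible, while the other is the least reproducible but has large variance. A large selection ridge lets C-PCR find the first through alignment and the second through response association. Every wider fit remains at the error order of ordinary least squares.

## 6 Conclusions and discussion

With one metric for selection and fitting, supervision can improve on the best pair-only width by the factor $G_\Psi$. For fixed features it can gain no more, up to the stated remainder. With unequal ridges, C-PCR can exploit variance and reproducibility separately, and the gain can grow with the dimension.

All comparisons concern excess risk at the best width. The examples have weak signals, so they do not give large reductions in total risk. Theorem 4.2 does not identify its constant and does not cover $p\ge n$. The simulation of Anonymous (2026) has $G_\Psi=3$ and $p/n=2/3$, but Theorem 4.2 applies to its unpenalized fits and not to its independently tuned ridges. Whether those ridges allow an unbounded gain for fixed $q$, fixed $\Psi$ and well-conditioned $\Sigma_{\rm tot}$ remains open.

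## SUPPLEMENTARY MATERIAL

**Guide to the proofs.**

(i) Section A proves Lemma 3.1 and controls the noise uniformly over all filters.

(ii) Section B proves Theorem 4.1 with a random width, and Theorem 4.2 with a projection inequality and random signs.

(iii) Section C constructs the two examples.

## A THE FILTER AND ITS NOISE

*Proof of Lemma 3.1.* For $\lambda=\infty$, take $F_j=0$. Otherwise let $Z=V^{\mathrm T}\widehat B_{\rm reg}$, whose rows are the $\widehat b_j$. By the Ky Fan principle, $V^{-1}B=c_0\sum_iu_iu_i^{\mathrm T}Z$, where $c_0\ge0$ and $(z_i,u_i)$ are at most $q$ leading orthonormal eigenpairs of $ZZ^{\mathrm T}+\lambda\operatorname{diag}(\eta_j)$.

Put $h_i=Z^{\mathrm T}u_i$ and discard the terms with $h_i=0$. Every remaining term has $z_i>\lambda\eta_{q+1}$. Indeed, $z_i\ge\lambda\eta_q$ by Weyl's inequality when $\lambda>0$, and $z_i=\|h_i\|^2$ when $\lambda=0$.

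Row $j$ of the eigen-equation reads $(z_i-\lambda\eta_j)u_{ij}=h_i^{\mathrm T}\widehat b_j$. For $j>q$, the $j$th pair coordinate of $B$ is therefore

$$c_0\sum_i\frac{h_ih_i^{\mathrm T}}{z_i-\lambda\eta_j}\,\widehat b_j .$$

Set $a_i=\{c_0/(z_i-\lambda\eta_{q+1})\}^{1/2}h_i$ and $\nu_i=\lambda/(z_i-\lambda\eta_{q+1})$. □

Given the features, write $\widehat b_j=b_j+\zeta_j$, where the $b_j$ are the pair coordinates of $B_\tau$. Put $A=\bar X^{\mathrm T}\bar X/n$, so that $A\preceq\widehat\Sigma_\tau$. The stacked noise $\zeta$ is centered Gaussian with covariance $V^{\mathrm T}AV\otimes\Psi/n$, whose norm is at most $\|\Psi\|_{\rm op}/n$. In particular, $\zeta_j\sim N(0,v_j\Psi)$ with $v_j=(V^{\mathrm T}AV)_{jj}/n\le1/n$.

For fixed targets $b_j^\circ\in\mathbb R^L$ and a filter of the form (1), define

$$N_j=\max(1,\|F_j\|_F),\qquad f_j=\min(1,\|F_j\|_F),$$

$$\mathcal L(F)=\sum_{j>q}\big\{N_j^{-2}\|F_jb_j-b_j^\circ\|^2+\psi v_jf_j^2\big\}.$$

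The sequence $f_j$ is nonincreasing, because the Frobenius norm is monotone on positive semidefinite matrices.

**Lemma A.1 (Uniform noise bound)** Given the features, with probability at least $1-e^{-t}$, every filter of the form (1) satisfies

$$\Big(\sum_{j>q}\|F_j\widehat b_j-b_j^\circ\|^2\Big)^{1/2}\ge\min\{\mathcal L(F),\,p\operatorname{tr}\Psi/n\}^{1/2}-C\Delta_t^{1/2}.$$

*Proof of Lemma A.1.* Rescale so that $\|\Psi\|_{\rm op}/n=1$, and put $d=pL$. Then $p\operatorname{tr}\Psi/n\le d$, so we may assume $t\le d$. For $j>q$, let $\mu$ stack the vectors $(F_jb_j-b_j^\circ)/N_j$, and let $\bar F$ be block diagonal with blocks $F_j/N_j$. The left side is at least $\|\mu+\bar F\zeta\|$, and $\|\bar F\|_{\rm op}\le1$. With probability at least $1-e^{-t}/2$, we have $\|\zeta\|\le3\sqrt d$. On this event the claim holds whenever $\|\mu\|>4\sqrt d$.

For the remaining filters, round every entry of $\mu$ and of the blocks of $\bar F$ down to a multiple of $1/(dL)$. Two filters with the same rounding differ by at most $4$ in $\|\mu+\bar F\zeta\|$ on this event, and by at most $2$ in $\mathcal L^{1/2}$.

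We next count the roundings. Comparing an entry $x/N_j$ with a grid value $s$ requires only the signs of

$$\|F_j\|_F^2-1,\qquad x-s,\qquad x,\qquad x^2-s^2\|F_j\|_F^2 .$$

After clearing the positive denominators in (1), these are at most $(2d)^C$ polynomials of degree at most $2q+2$ in the $q(L+1)$ parameters. Now $m$ real polynomials of degree at most $\ell$ in $k\le m$ variables have at most $(8e\ell m/k)^k$ sign patterns, zeros included (Warren, 1968; Goldberg & Jerrum, 1995). Hence there are at most $\exp\{CqL\log(2d)\}$ roundings.

Fix one filter for each rounding. For such a filter, $\|\mu+\bar F\zeta\|$ is a 1-Lipschitz function of a standard Gaussian vector. Its second moment is at least $\mathcal L(F)$ and its variance is at most one, so its mean is at least $\mathcal L(F)^{1/2}-1$. Gaussian concentration and a union bound finish the proof. □

## B Proofs of the main results

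### B.1 Fixed features

*Proof of Theorem 4.1.* The expected loss at width $r$ is

$$R(r)=\operatorname{tr}\Psi\sum_{j\le r}v_j+\sum_{j>r}\|b_j\|^2 .$$

Let $r_*$ minimize it, so that $R(r_*)\le p\operatorname{tr}\Psi/n$. With $b_j^\circ=b_j$, every filter satisfies

$$\mathcal L(F)\ge\sum_{j>q}\{(1-f_j)^2\|b_j\|^2+\psi v_jf_j^2\}.$$

Put $\pi_j=\min\{1,G_\Psi f_j^2/(G_\Psi-1)\}$. Cauchy–Schwarz gives $f^2/(G_\Psi-1)+(1-f)^2\ge1/G_\Psi$ for every $f$. Consequently,

$$\pi_j\operatorname{tr}\Psi\le G_\Psi\psi f_j^2,\qquad 1-\pi_j\le G_\Psi(1-f_j)^2 .$$

Since $\pi_j$ is nonincreasing, there is a random width $r\in\{q,\ldots,p\}$ with $\Pr(r\ge j)=\pi_j$ for $j>q$. Averaging $R(r)$ over this width gives

$$R(r_*)\le q\operatorname{tr}\Psi/n+G_\Psi\min\{\mathcal L(F),\,p\operatorname{tr}\Psi/n\}.$$

By Gaussian concentration, $\widehat{\mathcal E}_\tau(\widehat B_{r_*}^{\rm pair})^{1/2}\le R(r_*)^{1/2}+(2\Delta_t)^{1/2}$ with probability at least $1-e^{-t}$. Combine these bounds with Lemmas 3.1 and A.1, using $q\operatorname{tr}\Psi/n\le\Delta_t$. □

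### B.2 A projection inequality

**Lemma B.1 (Residual in a leading eigenspace)** Let $T$ be self-adjoint with eigenvalues $z_1>\cdots>z_p$. Let $u$ be a unit vector, $\alpha=\langle u,Tu\rangle$ and $g=(T-\alpha)u$. For $1\le r<p$, let $P$ project onto the $r$ leading eigenvectors of $T$, and let $Q$ project onto $r$ leading eigenvectors of its compression to $u^\perp$. Then

$$\|Pg\|^2\le\|Qg\|^2+2\|g\|^2\|(I-P)u\|^2 .$$

*Proof of Lemma B.1.* Let $u_i$ be the eigenvectors of $T$, and put $\pi_i=\langle u_i,u\rangle^2$ and $\pi=\sum_{i\le r}\pi_i$. If $\pi=0$, then $Pg=0$. Otherwise let $(\mu_j,\varphi_j)$ be the ordered eigenpairs of the compression, and put $g_j=\langle g,\varphi_j\rangle$.

From $T\varphi_j=\mu_j\varphi_j+g_ju$ we obtain $(z_i-\mu_j)\langle u_i,\varphi_j\rangle=g_j\langle u_i,u\rangle$. For $j>r$, interlacing gives $\mu_j<z_r$, so

$$\langle Pu,\varphi_j\rangle=g_j\sum_{i\le r}\frac{\pi_i}{z_i-\mu_j},\qquad \langle Pg,\varphi_j\rangle=g_j\sum_{i\le r}\frac{\pi_i(z_i-\alpha)}{z_i-\mu_j}.$$

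The sequences $z_i-\alpha$ and $1/(z_i-\mu_j)$ are oppositely ordered. Chebyshev's sum inequality thus gives

$$g_j\langle Pg,\varphi_j\rangle\le\pi^{-1}\langle g,Pu\rangle\,g_j\langle Pu,\varphi_j\rangle .$$

Sum over $j>r$. Both $g$ and $(I-Q)g$ lie in $u^\perp$, and the component of $Pu$ in $u^\perp$ has squared norm $\pi(1-\pi)$. Hence $\langle(I-Q)g,Pg\rangle\le\|g\|^2(1-\pi)$. Adding $\langle Qg,Pg\rangle\le(\|Qg\|^2+\|Pg\|^2)/2$ proves the claim. □

### B.3 Test risk

*Proof of Theorem 4.2.* Both families are equivariant under invertible linear maps of the features. We may therefore take $\Sigma_{\rm tot}=I_p$ and $\Sigma_{\rm ct}=\operatorname{diag}(k_s)$ with $0\le k_s<1$. The entries of $\bar X$ and $D$ are then independent, with variances $(1+k_s)/2$ and $(1-k_s)/2$ in column $s$.

Put $\phi_s=(1-k_s)/(1+k_s)$, and let $\beta_s\in\mathbb R^L$ be the rows of $B^*$. Then $\mathbb E[y\mid x,x^+]=\sum_s(1+\phi_s)\beta_s\bar x_s$. The residual of $y$ has covariance $-\phi_s\beta_s$ with $(\epsilon_s+\epsilon_s^+)/2$. These averaged noises are independent with variances $(1-k_s)/2$, so Bessel's inequality gives

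$$\sum_s\phi_s\|\beta_s\|^2\le\operatorname{tr}\Psi .\tag{2}$$

Let $T=(\bar X^{\mathrm T}\bar X)^{-1}D^{\mathrm T}D$, which is positive and self-adjoint in the $A$ inner product. We have $\widehat\Sigma_{\rm tot}=A(I+T)$ and $\widehat\Sigma_{\rm ct}=A(I-T)$. The columns of $V$ are therefore eigenvectors of $T$ in increasing order of eigenvalue, and the eigenvalues are almost surely distinct. Let $P_r$ be the spectral projector onto the first $r$ columns. Direct substitution gives

$$B_0-B^*=\sum_s(I+T)^{-1}(\phi_s-T)e_s\beta_s^{\mathrm T}.\tag{3}$$

*Controlling the estimated pair geometry.* We claim that there is an event $\mathcal A$, depending only on the features, with $\Pr(\mathcal A^c)\le C/n$, on which $cI\preceq A\preceq\widehat\Sigma_{\rm tot}\preceq CI$ and, for all $s$ and $r$,

$$\|P_r(T-\phi_s)e_s\|_A^2\le C\phi_s\frac{r+\log n}{n}+C\|(I-P_r)e_s\|_A^2 .\tag{4}$$

The matrix bounds hold because all singular values of a standard Gaussian $n\times p$ matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).

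For (4), fix $s$ and write $\bar X_s,D_s$ for the $s$th columns and $\bar X_{-s},D_{-s}$ for the others. Put $u=e_s/\|e_s\|_A$, $\alpha=\|D_s\|^2/\|\bar X_s\|^2$ and $g=(T-\alpha)u$. Chi-square concentration gives $|\alpha-\phi_s|\le C\phi_s\{(\log n)/n\}^{1/2}$, except with probability $Cn^{-2}$.

Let $o_1,o_2$ be the unit vectors along $\bar X_s,D_s$, and define

$$S_1=\bar X_{-s}^{\mathrm T}(I-o_1o_1^{\mathrm T})\bar X_{-s},\qquad S_2=D_{-s}^{\mathrm T}(I-o_2o_2^{\mathrm T})D_{-s},$$

$$h=S_1^{-1/2}(D_{-s}^{\mathrm T}o_2-\sqrt\alpha\,\bar X_{-s}^{\mathrm T}o_1).$$

For a vector $x$ on the other coordinates, put $\iota x=x-e_s\,o_1^{\mathrm T}\bar X_{-s}x/\|\bar X_s\|$. The columns of $\sqrt n\,\iota S_1^{-1/2}$ form an $A$-orthonormal basis of $u^\perp$. In this basis $g=\sqrt\alpha\,h$, and the compression of $T$ is $T'+hh^{\mathrm T}$, where $T'=S_1^{-1/2}S_2S_1^{-1/2}$.

For $r<p$, let $Q$ and $Q'$ project onto the $r$ lowest eigenvectors of $T'+hh^{\mathrm T}$ and $T'$, respectively. The Ky Fan principle gives

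$$\operatorname{tr}(QT')+\|Qh\|^2\le\operatorname{tr}(Q'T')+\|Q'h\|^2\le\operatorname{tr}(QT')+\|Q'h\|^2 .$$

Given $(\bar X_s,D_s,S_1,S_2)$, the projector $Q'$ is fixed and $h$ is centered Gaussian with covariance at most $(1+\alpha)S_1^{-1}$. Hence, except with probability $n^{-3}$,

$$\|Qh\|^2\le\|Q'h\|^2\le C(1+\alpha)(r+\log n)/\lambda_{\min}(S_1).$$

The matrix bounds give $\lambda_{\min}(S_1)\ge n\lambda_{\min}(A)\ge cn$ and $\|g\|_A\le C$. Lemma B.1, applied to $-T$, now yields (4) for $r<p$. For $r=p$, use $\|g\|_A^2=\alpha\|h\|^2$ and the last display with $Q=I$. A union bound over $s$ and $r$ proves the claim.

*Choosing a width.* Replacing $\beta_s$ by $\chi_s\beta_s$, with $\chi_s=\pm1$, amounts to reflecting feature coordinates. It changes neither the law of the features nor either side of the theorem. We may thus take the $\chi_s$ to be independent uniform signs, independent of the features.

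Fix features in $\mathcal A$. The test and empirical norms are then equivalent, and $v_j\ge c/n$. Let $b_j^*$ and $d_j$ be the pair coordinates of $B^*$ and $B_0-B^*$, both of which are linear in $\chi$. Put

$$m=\operatorname{tr}\Psi/n,\qquad \mathcal T(r)=\mathbb E_\chi\sum_{j>r}\|b_j^*\|^2 .$$

Cross terms between different $s$ vanish under $\mathbb E_\chi$. Moreover, $\|(I+T)^{-1}x\|_{\widehat\Sigma_{\rm tot}}\le\|x\|_A\le\|x\|_{\widehat\Sigma_{\rm tot}}$. Equations (2)–(4) therefore give

$$\mathbb E_\chi\sum_{j\le r}\|d_j\|^2\le Cm(r+\log n)+C\mathcal T(r).\tag{5}$$

From now on, let $r$ be the least positive integer with $\mathcal T(r)\le mr$. By (5),

$$\mathbb E[\mathcal E(\widehat B_r^{\rm pair})\mid X,X^+]\le Cm(r+\log n).\tag{6}$$

*Bounding every filter.* Suppose $r>2q+\log n$, and put $\mathcal T_0=\mathcal T(r-1)$. Minimality of $r$ gives $\mathcal T_0\ge mr/2$. For $r_k=2^kr\le p$, let $\mathsf b_k^2$ and $\mathsf d_k^2$ be the sums of $\|b_j^*\|^2$ and $\|d_j\|^2$ over $r_k\le j<2r_k$. By (5), $\mathbb E_\chi\mathsf d_k^2\le Cmr_k$.

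A sum $S$ of vectors with independent uniform signs satisfies $\mathbb E\|S\|^4\le3(\mathbb E\|S\|^2)^2$. Thus $\mathbb E_\chi[\mathsf b_k^2\mathsf d_k^2]\le Cmr_k\mathbb E_\chi\mathsf b_k^2$. The Paley–Zygmund and Markov inequalities show that, with probability at least $1/24$ over the signs,

$$\sum_k\mathsf b_k^2\ge\mathcal T_0/2,\qquad \sum_k\mathsf b_k^2\mathsf d_k^2/r_k\le C_1m\mathcal T_0 .$$

Fix such signs, take $b_j^\circ=b_j^*$, and put $\delta=\min\{1/4,1/(32\sqrt{C_1})\}$. If a filter has $\sum_{j>q}f_j^2>\delta^2r$, then $\mathcal L(F)\ge c\psi r/n$.

Otherwise, monotonicity and $r>2q$ give $\sum_kr_kf_{r_k}^2\le2\delta^2r$. For $j\ge r$ we then have $f_j\le1/2$ and $N_j=1$. Since $b_j=b_j^*+d_j$,

$$\|F_jb_j-b_j^*\|^2\ge\tfrac14\|b_j^*\|^2-f_j\|b_j^*\|\|d_j\| .$$

Summing and applying Cauchy–Schwarz gives

$$\mathcal L(F)\ge\frac{\mathcal T_0}8-\sum_kf_{r_k}\mathsf b_k\mathsf d_k\ge\frac{\mathcal T_0}8-(2\delta^2rC_1m\mathcal T_0)^{1/2}\ge\frac{\mathcal T_0}{16}.$$

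In both cases $\mathcal L(F)\ge c\psi r/n$. Lemmas 3.1 and A.1 with $t=1$ now imply

$$\mathbb E\Big[\inf_{B\in\mathcal C_{q,0}}\mathcal E(B)\Bigm|X,X^+\Big]\ge c\psi r/n-C\Delta_1 .\tag{7}$$

*Combining the bounds.* Since $m\le G_\Psi\psi/n$ and $\Psi\preceq\Omega$, (6) and (7) prove the theorem conditionally on the features when $r>2q+\log n$. For smaller $r$, the bound (6) is itself within the remainder. On $\mathcal A^c$, use width zero, whose excess risk is at most $L\|\Omega\|_{\rm op}$. Averaging over the features completes the proof. □

## C CONSTRUCTION OF THE EXAMPLES

Put $\omega^2=3p/(4n)$. In each example we specify $\Sigma_{\rm tot}\succ\Sigma_{\rm ct}\succ0$ and $B^*$, and take $\Lambda=\Sigma_{\rm ct}^{1/2}$ and $\Theta^*=\Sigma_{\rm ct}^{-1/2}\Sigma_{\rm tot}B^*$. In both cases $\Theta^*\to0$, so for large $n$ the covariance of $\xi$ can be chosen to give exactly the required $\Psi$. Gaussian conditioning yields

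$$\widehat B_{\rm reg}=A(\mathbb EA)^{-1}\Sigma_{\rm tot}B^*+n^{-1/2}A^{1/2}\,\Xi\,\Psi^{1/2},\tag{8}$$

where $\Xi$ is a standard Gaussian $p\times L$ matrix independent of the features.

### C.1 Complementary signals

*Proof of Theorem 5.1.* Put $\vartheta^2=\operatorname{tr}\Psi$, so that $R_n=\omega^2\vartheta^2$. Let $a$ be a unit eigenvector of $\Psi$ with eigenvalue $\psi$, and define $H\succ0$ by

$$H^2=(\vartheta^2/\psi)aa^{\mathrm T}+\delta'(I_L-aa^{\mathrm T}).$$

We will choose a small $\delta'>0$ and then a large $h$, both independent of $n$. Take

$$\Sigma_{\rm tot}=I_p,\qquad \Sigma_{\rm ct}=\operatorname{diag}(\tfrac34I_L,\tfrac12I_{p-L}),\qquad B^*=\omega\begin{pmatrix}hH\\ \vartheta ua^{\mathrm T}\end{pmatrix}.$$

Here $u$ is uniform on the unit sphere of $\mathbb R^{p-L}$, and the features are independent of it. We prove the bounds with $u$ random. Averaging then supplies a fixed $u$ for each $n$.

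Since $p/n\to0$, the sample feature moments are consistent in operator norm. By (8),

$$\widehat B_{\rm reg}/\omega=Z+o_{\Pr}(1),\qquad Z=\begin{pmatrix}hH\\ N\end{pmatrix},\qquad N=\vartheta ua^{\mathrm T}+E,$$

where $E$ has independent $N(0,\Psi/p)$ rows and is independent of $u$ and the features. Thus $E^{\mathrm T}E\to\Psi$ and $u^{\mathrm T}E\to0$ in probability. Below, $O(1/h)$ terms have constants depending only on $\Psi$ and $\delta'$, on an event whose probability tends to one.

*Joint selection.* Set $\lambda=4h^2\omega^2$. The metric is $(1+\tau)I+o_{\Pr}(1)$, and the selection matrix divided by $h^2\omega^2$ is

$$2I_p+\begin{pmatrix}H^2+I_L&HN^{\mathrm T}/h\\ NH/h&NN^{\mathrm T}/h^2\end{pmatrix}+o_{\Pr}(1).$$

At $h=\infty$, the leading $L$ eigenvalues are separated from the others by a gap of at least one. First-order perturbation therefore gives the projector onto the selected space as

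$$\begin{pmatrix}I_L&K^{\mathrm T}\\ K&0\end{pmatrix}+O(h^{-2})+o_{\Pr}(1),\qquad K=NH(H^2+I_L)^{-1}/h .$$

With $J=H^2(H^2+I_L)^{-1}$, it follows that

$$\widehat B/\omega=\begin{pmatrix}hH\\ NJ\end{pmatrix}+O(1/h)+o_{\Pr}(1).$$

Since $Ja=(1-1/G_\Psi)a$, we obtain

$$\begin{aligned}\mathcal E(\widehat B)/\omega^2&=\vartheta^2\|(I-J)a\|^2+\operatorname{tr}(J\Psi J)+O(1/h)+o_{\Pr}(1)\\&\le\vartheta^2/G_\Psi+\delta'^2\vartheta^2+O(1/h)+o_{\Pr}(1).\end{aligned}$$

*Two-stage selection.* Regard $u$, $E$ and $N$ as having $L$ leading zero rows. For a listed space $S$, put $\alpha_S=\dim S/p$ and $\mathcal V_S=\operatorname{span}\{e_i,P_Se_i:i\le L\}$. The space $\mathcal V_S$ has dimension at most $2L$ and is invariant under $P_S$.

The list is independent of $(u,E)$, and Gaussian and spherical concentration give tails $Ce^{-cp}$ for each fixed deviation. Uniformly over the list, the projections of $u$ and $E$ onto $\mathcal V_S$ are therefore $o_{\Pr}(1)$, and

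$$\|P_SE\|_F^2=\alpha_S\vartheta^2+o_{\Pr}(1),\qquad \|(I-P_S)u\|^2=1-\alpha_S+o_{\Pr}(1).$$

Also $\widetilde U/\omega=P_SZ+o_{\Pr}(1)$, uniformly in $S$ and $\kappa$.

It suffices to consider fits with $\mathcal E(\widetilde UM)\le R_n$. For large $h$, every unit vector $x\in\operatorname{span}(e_1,\ldots,e_L)$ must then satisfy $\|P_Sx\|^2\ge1/2$. Otherwise,

$$\|(I-P_S)B^*\|_F/\omega\ge h\lambda_{\min}(H)/\sqrt2-\vartheta>\vartheta .$$

Hence the least singular value of $\widetilde U/\omega$ is at least $ch$. The identity

$$\widetilde U(M-I)=P_S(\widetilde UM-B^*)-(\widetilde U-P_SB^*)$$

then gives $M=I+O(1/h)$. Up to a matrix with columns in $\mathcal V_S$, it follows that

$$(\widetilde UM-B^*)/\omega=P_SE-\vartheta(I-P_S)ua^{\mathrm T}+O(1/h)+o_{\Pr}(1).$$

The two main terms are orthogonal to each other and asymptotically orthogonal to $\mathcal V_S$. Therefore

$$\mathcal E(\widetilde UM)/\omega^2\ge\alpha_S\vartheta^2+(1-\alpha_S)\vartheta^2-O(1/h)-o_{\Pr}(1).$$

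Choosing $\delta'$ and then $h$ proves both bounds. They transfer to $\widehat{\mathcal E}_0$ because $B_0=B^*+o_{\Pr}(\omega)$ and $\widehat\Sigma_{\rm tot}=I+o_{\Pr}(1)$.

*Separate responses.* If $\Psi=\sigma^2I_L$, choose $a=L^{-1/2}(1,\ldots,1)^{\mathrm T}$. Apply the preceding argument to column $\ell$ alone, with scalar $M$ and with $x$ proportional to $He_\ell$. The main term of its lower bound is $\alpha_S\sigma^2+(1-\alpha_S)\vartheta^2a_\ell^2=\sigma^2$. Summing over $\ell$ gives $\vartheta^2$ again. □

### C.2 Unequal ridges

*Proof of Theorem 5.2.* Take

$$\Sigma_{\rm tot}=\operatorname{diag}(1,p,1,\ldots,1),\qquad \Sigma_{\rm ct}=\operatorname{diag}(\tfrac34,\tfrac14,\tfrac12,\ldots,\tfrac12),\qquad \Sigma_{\rm tot}^{1/2}B^*=\omega(e_1+e_2).$$

After standardization by $\Sigma_{\rm tot}^{-1/2}$, the sample feature moments have error $O_{\Pr}(\omega)=o_{\Pr}(1/p)$. By (8),

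$$\Sigma_{\rm tot}^{-1/2}\widehat B_{\rm reg}/\omega=e_1+e_2+E,$$

where $\|E\|\to1$ in probability and $E_1,E_2=O_{\Pr}(p^{-1/2})$. Before standardization, the expected squared Frobenius errors are $O\{(\operatorname{tr}\Sigma_{\rm tot})^2/n\}$. Hence

$$\delta_n:=\|\widehat\Sigma_{\rm tot}-\Sigma_{\rm tot}\|_{\rm op}+\|\widehat\Sigma_{\rm ct}-\Sigma_{\rm ct}\|_{\rm op}=o_{\Pr}(p^{-1/2}).$$

*Joint selection.* We have $\widehat\Sigma_\tau/\tau=I+O_{\Pr}(1/p)$. The selection matrix divided by $\lambda=p\omega^2$ is

$$\operatorname{diag}(\tfrac34,\tfrac54,\tfrac12,\ldots,\tfrac12)+O_{\Pr}(p^{-1/2}).$$

By the Davis–Kahan theorem, the selected space is the graph of a linear map of norm $O_{\Pr}(p^{-1/2})$ over $\operatorname{span}(e_1,e_2)$. Multiplication by $\Sigma_{\rm tot}^{1/2}$ does not increase this norm. Least squares on the selected space therefore gives

$$\Sigma_{\rm tot}^{1/2}\widehat B/\omega=e_1+e_2+O_{\Pr}(p^{-1/2}).$$

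Thus $\mathcal E(\widehat B)=O_{\Pr}(\omega^2/p)=O_{\Pr}(1/n)$.

*Widths below $p$.* Uniformly in $\nu\in[0,\infty]$,

$$\widehat\Sigma_\nu/(1+\nu)=\operatorname{diag}(1,s_\nu,1,\ldots,1)+O(\delta_n),\qquad 1\le s_\nu\le p .\tag{9}$$

After rescaling the second coordinate by $\sqrt{s_\nu}$, pair-only selection with ridge $\nu$ has metric $I+O(\delta_n)$ and selection matrix

$$\operatorname{diag}\{3/4,\ 1/(4s_\nu),\ 1/2,\ldots,1/2\}+O(\delta_n).$$

The second coordinate ranks last, with a gap of at least $1/4-O(\delta_n)$. Hence every $x$ in a selected space of width below $p$ satisfies $|x_2|\le C\delta_n\|x_{-2}\|$, where $x_{-2}$ omits the second coordinate.

If $\|x_{-2}\|\ge2\omega$, then $\mathcal E(x)\ge\omega^2$. Otherwise $\sqrt p\,x_2=o_{\Pr}(\omega)$, and the second coordinate alone contributes $\{1-o_{\Pr}(1)\}\omega^2$.

*Full width.* By (9) and $\delta_n\sqrt p\to0$, we have $\widetilde U_{-2}/\omega=e_1+E_{-2}+o_{\Pr}(1)$, uniformly in $\kappa$. The squared distance from $e_1$ to the line through this vector tends to $1/2$. Every multiple of $\widetilde U$ thus has excess risk at least $\{1/2-o_{\Pr}(1)\}\omega^2=\{3/8-o_{\Pr}(1)\}p/n$. □
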